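\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem}{Problem}

\newcommand{\LTL}{LTL$_f$}
\newcommand{\PSPACE}{\textnormal{\textsf{PSPACE}}}
\newcommand{\NP}{\textnormal{\textsf{NP}}}
\newcommand{\X}{\mathrm{X}\,}
\newcommand{\F}{\mathrm{F}\,}
\newcommand{\G}{\mathrm{G}\,}
\newcommand{\U}{\mathrel{\mathrm{U}}}
\newcommand{\LF}{\mathrm{L}^+(\mathrm{F})}
\newcommand{\LG}{\mathrm{L}^+(\mathrm{G})}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\last}{last}

\title{One reduction for \LTL{} model checking on paths and on sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
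\maketitle

\begin{abstract}
Given a complete DFA and a formula of LTL on finite traces, one can ask for a word such that the formula holds on every path labeled by it, or on the sequence of images of the whole state set. In both cases the word may also be required to be synchronizing. Ryzhikov and Wolf proved that these four problems are \PSPACE-complete, even for fixed formulas and a constant-size alphabet. We give a shorter proof. All the lower bounds follow from one lemma about one automaton, a slight variant of the one they used for paths, and all the upper bounds follow from guessing the word backwards. The only results we quote for this are the theorems of Kozen and Savitch. The argument also shows that two letters suffice, and that the problems on sets are hard for a formula whose only modality is a single ``finally''. Separately, we shorten their proof that synchronization under strict last-visit constraints on paths is \NP-complete.
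\end{abstract}

\section{Introduction}

A synchronizing word takes a complete deterministic finite automaton (DFA) to a known state, wherever it started. Ending in a known state is not always enough, since one may also care about which states are visited on the way, and in what order. Wolf~\cite{Wol20} introduced such constraints to model devices that orient parts on a conveyor belt.

\paragraph{\LTL{} on paths and on sets.}
Linear temporal logic on finite traces (\LTL)~\cite{DV13} is a general language for these constraints. When the initial state is unknown, a formula has two natural readings. \emph{On paths}, it must hold along the path from each possible initial state. \emph{On sets}, it must hold along the sequence of sets of possible current states. Each reading gives a decision problem with a synchronization requirement and one without.

\paragraph{Related work.}
Bertrand, Francon and Markey~\cite{BFM23} proved that the synchronized problem on paths is \PSPACE-complete. Ryzhikov and Wolf~\cite[Theorems~4.2 and~4.4]{RW23} proved this for all four problems, with fixed formulas, a constant-size alphabet, and state names as the only atomic propositions. On paths, their formula can be taken from the fragment $\LF$, and in the synchronized case also from $\LG$. We call this their main theorem. Our numbering and comparisons refer to the arXiv version of their paper; we have not consulted the text of the journal version.

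Their proof has three parts. The upper bound follows~\cite{BFM23}: the formula is translated into an automaton, which is combined with a power of the DFA or with its power-set automaton. The lower bound on sets extends a reduction of~\cite{Wol20} from careful synchronization of partial automata, whose hardness is a theorem of Martyugin~\cite{Mar14}. It has three stages, which add an error state, duplicate the states, and remove the synchronization requirement by an analysis of sink components. The lower bound on paths is a separate reduction from the intersection problem for DFAs.

\paragraph{Existing results and our contributions.}
We observe that the reduction from careful synchronization is not needed. The automaton built for paths in~\cite[Theorem~4.3]{RW23} has a test letter that sends final states to a state $y$ and the others to a state $n$. That every path visits $y$ is a condition on paths. That $y$ is at some moment a possible current state while $n$ is not is a condition on sets. Each can be met exactly when the intersection is non-empty (Lemma~\ref{lem:key}), and all the lower bounds of the main theorem can be read off from this (Theorem~\ref{thm:main}). For the upper bound, one algorithm treats all four problems without constructing any automaton (Proposition~\ref{prop:upper}). These three statements are the whole proof.

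Section~\ref{sec:binary} draws further consequences. The alphabet can be made binary, and the \PSPACE-completeness results of~\cite{RW23} for traversal relations follow from the same lemma. On sets, we obtain hardness for $\LF$ and, with synchronization, for $\LG$; the effect of these two restrictions on sets was left open in~\cite[Section~6]{RW23}. Section~\ref{sec:np} is independent of the main proof. It gives a direct version of the \NP-completeness argument of~\cite[Section~5]{RW23}.

The ingredients are not new. Our automaton is that of~\cite[Theorem~4.3]{RW23}, except that $y$ and $n$ have no self-loops. Letters that reset or test all states at once occur earlier, for example in~\cite{BV16,BFS18}. Tracking the truth values of subformulas is classical~\cite{SC85}, and it is known that on finite traces this can be done deterministically from right to left, see~\cite{ZPV19}.

\section{Main definitions}

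A \emph{DFA} $\A=(Q,\Sigma,\delta)$ has a total transition function and no initial or final states. An \emph{acceptor} is a DFA together with an initial state and a set of final states. We write $q.w$ for the state reached from $q$ by the word $w$, and $S.w=\{q.w\mid q\in S\}$. The word $w$ is \emph{synchronizing} if $|Q.w|=1$. Its prefix of length $i$ is denoted by $w_i$, and the states of $Q.w_i$ are \emph{active} at moment $i$. Paths may repeat states.

\subsection{\LTL{} model checking}

The \emph{trace} of $w$ from $S\subseteq Q$ is the sequence $S.w_0,S.w_1,\dots,S.w_{|w|}$. For $S=\{q\}$ we identify it with the path from $q$ labeled by $w$.

Formulas are built from $\top$ and the states of $\A$ by Boolean connectives and the modalities $\mathrm{X}$ and $\mathrm{U}$. A state $p$ holds at position $i$ if $p\in S.w_i$. The formula $\X\psi$ holds at $i$ if position $i+1$ exists and $\psi$ holds there. The formula $\psi\U\chi$ holds at $i$ if $\chi$ holds at some $j\ge i$ and $\psi$ holds at $i,\dots,j-1$. We put $\F\psi=\top\U\psi$ and $\G\psi=\neg\F\neg\psi$. A trace \emph{satisfies} a formula if the formula holds at position $0$. The fragment $\LF$ consists of the formulas built from states and negated states by $\land$, $\lor$ and $\mathrm{F}$, and $\LG$ is defined in the same way with $\mathrm{G}$.

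\begin{problem}
\textsc{\LTL{} model checking on paths (on sets)}\\
\textbf{Input:} A DFA $\A=(Q,\Sigma,\delta)$ and a formula $\phi$.\\
\textbf{Output:} Is there a word whose trace from $\{q\}$ satisfies $\phi$ for every $q\in Q$ (respectively, whose trace from $Q$ satisfies $\phi$)?
\end{problem}

In the \emph{synchronized} versions the word must also be synchronizing.

\subsection{Traversal relations}\label{sec:traversal}

These notions are not used in the proof of the main theorem. Given a trace, let $\first(p)$ and $\last(p)$ be the first and the last position at which $p$ holds. If there is none, they are $+\infty$ and $-\infty$, respectively. A pair $(p,q)$ of distinct states can constrain a trace in three ways, each expressible by a formula:
\[
\begin{array}{lll}
\ell<\ell: & \last(p)<\last(q), & \F(q\land\G\neg p);\\
\ell\le\ell: & \last(p)\le\last(q), & \G(p\to\F q);\\
\ell<f: & \last(p)<\first(q), & \G(q\to\G\neg p).
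\end{array}
\]
In a \emph{constrained problem} of one of these types we are given a DFA and a set $R$ of such pairs, and $\phi$ is the conjunction of the corresponding formulas. Again the problem can be posed on paths or on sets, with or without synchronization.

\section{Polynomial space upper bounds}

The truth of a formula at a position depends only on that position and the later ones. We therefore guess the word from its end.

\begin{proposition}\label{prop:upper}
\textsc{\LTL{} model checking on paths} and \textsc{on sets}, and their synchronized versions, are in \PSPACE.
\end{proposition}

\begin{proof}
Let $\mathcal S$ be the family of all singletons of $Q$ for paths, and $\mathcal S=\{Q\}$ for sets. For a word $w$ of length $k$, let $f_i$ be the map $q\mapsto q.w_i$. Let $T_i$ be the set of pairs $(S,\psi)$, with $S\in\mathcal S$ and $\psi$ a subformula of $\phi$, such that $\psi$ holds at position $i$ of the trace from $S$. Put $T_{k+1}=\emptyset$. Then $T_i$ is computable in polynomial time from $f_i$ and $T_{i+1}$, by induction on subformulas. Indeed, a state $p$ holds if and only if $p\in f_i(S)$, the formula $\X\psi$ is decided by $T_{i+1}$, and $\psi\U\chi$ is equivalent to $\chi\lor(\psi\land\X(\psi\U\chi))$.

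The algorithm stores one map $f\colon Q\to Q$ and one table $T$. It first guesses $f$, which must be constant in the synchronized versions, and computes $T$ from $f$ and $\emptyset$. In each step it guesses a letter $a$ and a map $g$ with $g(q).a=f(q)$ for all $q$, replaces $f$ by $g$, and updates $T$. It accepts when $f$ is the identity and $(S,\phi)\in T$ for all $S\in\mathcal S$.

The runs that end with the identity are exactly those that guess the maps $f_k,\dots,f_0$ of some word. Hence the algorithm can accept if and only if a required word exists. It uses polynomial space, and $\textsf{NPSPACE}=\PSPACE$ by Savitch's theorem~\cite{Sav70}.
\end{proof}

\section{\PSPACE-complete constraints}

\subsection{Paths and sets together}\label{sec:main}

We reduce from the following problem, which is \PSPACE-complete by Kozen's theorem~\cite{Koz77}.

\begin{problem}
\textsc{Finite Automata Intersection}\\
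\textbf{Input:} Acceptors $\A_1,\dots,\A_m$ over $\{a,b\}$, where $m\ge1$.\\
\textbf{Output:} Do they accept a common word?
\end{problem}

The idea is to run the acceptors side by side, with one letter that restarts them and one that tests them. Formally, let $P$ be the disjoint union of their state sets, and let $s_i$ be the initial state of $\A_i$. The DFA $\B$ has the states $P\cup\{y,n,z\}$ and the letters $a,b,r,t$, which act as follows:
\begin{itemize}
\item on $P$, the letters $a$ and $b$ act as in the acceptors;
\item $r$ sends every state of $\A_i$ to $s_i$;
\item $t$ sends the final states in $P$ to $y$, and the other states in $P$ to $n$;
\item every letter sends $y$, $n$ and $z$ to $z$.
\end{itemize}
Thus a path from $P$ either stays in $P$, or leaves it through exactly one of $y$ and $n$, with $z$ as the only later state.

\begin{lemma}\label{lem:key}
The following are equivalent.
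\begin{enumerate}
\item[(1)] The acceptors accept a common word.
\item[(2)] For some word $w$, we have $P.w=\{y\}$.
\item[(3)] For some word $w$, every path from $P$ labeled by $w$ visits $y$.
\item[(4)] For some word $w$, we have $y\in P.w$ and $n\notin P.w$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $v$ is a common word, then $P.rvt=\{y\}$, so (1) implies (2). Clearly (2) implies (3). Under (3) no path from $P$ visits $n$, so a prefix that brings one of these paths to $y$ witnesses (4).

Assume (4). Since $y\in P.w$, we have $w=ut$, where $u$ does not contain $t$. Since $n\notin P.w$, every state in $P.u$ is final. Let $v$ be the longest suffix of $u$ that does not contain $r$. Then $s_i.v=s_i.u$ is final for every $i$, which gives (1).
\end{proof}

\begin{theorem}[main theorem of~\cite{RW23}]\label{thm:main}
\textsc{\LTL{} model checking on paths} and \textsc{on sets}, and their synchronized versions, are \PSPACE-complete. Hardness holds over a four-letter alphabet for the following fixed formulas:
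\begin{enumerate}
\item[(a)] $\F(y\land\neg n)\in\LF$ on sets, with or without synchronization;
\item[(b)] $n\lor z\lor\F y\in\LF$ on paths, with or without synchronization;
\item[(c)] $n\lor\G\neg n\in\LG$ on paths, with synchronization.
\end{enumerate}
\end{theorem}

\begin{proof}
Membership is Proposition~\ref{prop:upper}. For hardness we use $\B$, which is computable in polynomial time, in every case.

Suppose that the acceptors have a common word. Take $w$ as in (2) and append any letter. The resulting word sends all states to $z$, so it is synchronizing. While it is read, every path from $P$ visits $y$, and $n$ is active only at moment $0$. Hence it satisfies (a), (b) and (c).

Conversely, suppose that a required word exists. In case (a), some prefix makes $y$ active and $n$ inactive. This prefix is non-empty, so the state it sends to $y$ lies in $P$, and (4) holds. In case (b), the formula is exactly (3). In case (c), the word sends all states to $z$, because it is synchronizing and fixes $z$. So every path from $P$ visits $y$ or $n$. The formula excludes $n$, and (3) holds again. In each case the acceptors have a common word by Lemma~\ref{lem:key}.
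\end{proof}

\subsection{Two letters and traversal relations}\label{sec:binary}

The proof of the main theorem is complete, and we turn to by-products. The alphabet can be reduced by a standard counter encoding, as in~\cite[Lemma~6]{Vor16}.

\begin{proposition}\label{prop:binary}
Theorem~\ref{thm:main} holds over a two-letter alphabet.
\end{proposition}

\begin{proof}
Put $P'=P\times\{0,1,2\}$ and $(e_0,e_1,e_2)=(a,b,r)$. The DFA $\B'$ has the states $P'\cup\{y,n,z\}$ and the letters $c,d$. Both letters send $y,n,z$ to $z$, and
\[
(q,j).c=(q.e_j,\,0),\qquad (q,j).d=(q,\,j+1)\ \text{ for } j<2,\qquad (q,2).d=q.t\in\{y,n\}.
\]
Paths from $P'$ have the same shape as paths from $P$ in $\B$. So it suffices to check the implications (1)$\Rightarrow$(2) and (4)$\Rightarrow$(1) with $P'$ in place of $P$; the other steps of both proofs are unchanged.

The words $c$, $dc$, $ddc$, $ddd$ act on $P\times\{0\}$ as $a,b,r,t$ act on $P$, and $P'.c\subseteq P\times\{0\}$. Hence, if $v$ is a common word, then $c$ followed by the encoding of $rvt$ sends $P'$ to $y$.

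Now let $(q,j).w=y$ and $n\notin P'.w$. Inside $P'$ the second coordinate evolves independently of the first. Hence there is one word $u\in\{a,b,r\}^*$ such that $(p,j).w=p.ut$ for all $p\in P$. Then $ut$ witnesses (4) in $\B$, and Lemma~\ref{lem:key} gives (1).
\end{proof}

The next statement contains Theorems~4.1 and~4.3 of~\cite{RW23}. For $\ell<\ell$ on sets without synchronization, they used two pairs and three letters. The auxiliary state without incoming transitions in our proof is a device from~\cite{Wol20}.

\begin{corollary}\label{cor:traversal}
The following constrained problems are \PSPACE-complete over a two-letter alphabet:
\begin{enumerate}
\item[(a)] $\ell<\ell$ on sets, with or without synchronization, even if $|R|=1$;
\item[(b)] $\ell\le\ell$ on sets, with synchronization, even if $|R|=1$;
\item[(c)] $\ell\le\ell$ on paths, with or without synchronization;
\item[(d)] $\ell<f$ on paths, with synchronization.
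\end{enumerate}
So is synchronized model checking on sets for the fixed $\LG$ formula $\G(\neg n\lor x)$.
\end{corollary}

\begin{proof}
Membership follows from Proposition~\ref{prop:upper}. Add to $\B'$ a state $x$ that both letters send to $z$. It is active only at moment $0$. The table gives $R$ and what it says about a word.
\[
\begin{array}{lll}
\text{(a)} & \{(n,y)\} & y\text{ is active at a moment after the last one at which }n\text{ is;}\\
\text{(b)} & \{(n,x)\} & n\text{ is active only at moment }0;\\
\text{(c)} & P'\times\{y\} & \text{every path from }P'\text{ visits }y;\\
\text{(d)} & \{n\}\times P' & \text{no path from }P'\text{ visits }n.
\end{array}
\]
The formula $\G(\neg n\lor x)$ says the same as (b). A word as in (2), followed by any letter, is synchronizing and meets all four conditions. Conversely, (a) implies (4), and (c) is (3). A synchronizing word takes every path from $P'$ through $y$ or $n$, so for such a word (b) and (d) each imply (3).
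\end{proof}

\section{\NP-complete constraints}\label{sec:np}

One constrained problem is easier, because a bad visit can be repaired later. Membership in \NP{} is due to~\cite{Wol20} and hardness to~\cite[Theorem~5.7]{RW23}. We keep their ideas of synchronizing first and of going twice around a ring of choices, but we work in the DFA itself, without the two intermediate graph problems of~\cite{RW23}.

\begin{theorem}
The constrained problem $\ell<\ell$ on paths, with synchronization, is \NP-complete, even for strongly connected DFAs over three letters.
\end{theorem}

\begin{proof}
Call a path \emph{good} if $\last(p)<\last(q)$ on it for all $(p,q)\in R$. A path with a good suffix is good. It follows that an instance is positive if and only if the DFA is synchronizing and some good path starts in a state $s$ reachable from all states. For necessity, let $s$ be the state to which a solution sends $Q$. For sufficiency, synchronize, move to $s$, and follow the path.

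\emph{Membership.} Take a shortest good path from $s$, and cut it after the last visit of each state. This gives at most $|Q|$ blocks. No state repeats within a block, since removing the cycle would preserve the visited states and the order of their last visits. So the path has at most $|Q|^2$ positions and can be guessed. Reachability and synchronizability are decidable in polynomial time~\cite{Epp90}.

\emph{Hardness.} We reduce from \textsc{3-SAT}~\cite{Kar72}. For a formula with $m$ clauses and $k$ variables, arrange the states in layers
\[
\{g\},\ C_1,\dots,C_m,\ V_1,\dots,V_k,\ \{f\},
\]
where $C_j$ consists of the three literal occurrences in clause $j$, and $V_i$ of the two literals of variable $i$. A letter $h\in\{1,2,3\}$ sends each state other than $f$ to the $h$th state of the next layer, or to the last state of that layer if it has fewer than $h$. Put $f.1=f$ and $f.2=f.3=g$. This DFA is strongly connected, and $1^{m+k+1}$ synchronizes it. Let $R$ consist of $(g,f)$ and all pairs $(o,\lambda)$ in which $o$ is an occurrence of the literal $\lambda$.

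Given a satisfying assignment, choose a true occurrence in each clause. Starting in $f$, go around the ring twice through the chosen occurrences, first via the false literals and then via the true ones. This path is good: it ends in $f$, it visits every literal, and each occurrence on it is followed by its literal in the second round.

Conversely, given a solution, consider its path from $g$, starting at the last visit of $g$. Since $(g,f)\in R$, this part passes through one state of each layer and then stays in $f$. Its states in $V_1,\dots,V_k$ form an assignment. Its state in $C_j$ must be followed by the corresponding literal, so this assignment satisfies clause $j$ for every $j$.
\end{proof}

\section{Conclusions and open problems}

One automaton accounts for the hardness of all four model checking problems. Over two letters, each of them is \PSPACE-complete for a fixed $\LF$ formula, and the two synchronized ones also for a fixed $\LG$ formula. Synchronization cannot be dropped from the latter statement unless $\textsf{P}=\PSPACE$. Indeed, by induction, an $\LG$ formula satisfied by a trace is satisfied by its first position alone, so without synchronization it suffices to try the empty word.

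Our \PSPACE-hard instances have a sink state, and the relations in Corollary~\ref{cor:traversal}(c) and~(d) grow with the input. They therefore do not answer the question of~\cite{RW23} about strongly connected DFAs with constraint relations of constant size.

\end{document}
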